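# Detecting a Sparse Decrease in Variance in an Arbitrary Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian linear model with unknown coefficients, suppose that each error, independently with probability $\varepsilon$, has standard deviation $\sigma<1$ instead of 1. Arias-Castro and Huang (2018) found the detection boundary when there are no covariates. We determine the smallest detectable $\varepsilon$, up to universal constants, for every design matrix and every $\sigma\in(0,1)$, allowing also for Gaussian random effects with any known covariance. When $\varepsilon\le n^{-1/2}$ and $\sigma\ge e^{-n}$, a test that knows neither $\varepsilon$, $\sigma$ nor the overall scale loses at most a factor of order $\log n$. For polynomial rates, we compute the boundary for Gaussian designs, which are least favorable to first order, and for balanced one-way layouts, where it can have infinitely many phases. The results are statistical: we do not claim that the tests can be computed efficiently.

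## 1 Introduction

Following Ingster [12] and Donoho and Jin [10], Arias-Castro and Huang [5] studied the detection of a few observations with an unusual variance in a standard normal sample. Their most distinctive regime is that of a variance tending to zero. The evidence then lies in a narrow spike at the center of the distribution, and seeing the spike directly requires knowing the mean of each observation to within $\sigma$. In practice the means are fitted, and fitting blurs the spike. We determine how much evidence survives, for any linear fit.

We observe
$$Y=X\theta+u+\xi\in\mathbb R^n,\qquad \xi_1,\dots,\xi_n\ \text{iid}\sim(1-\varepsilon)\mathcal N(0,1)+\varepsilon\mathcal N(0,\sigma^2),\qquad 0<\sigma<1. \tag{1}$$
Here $X$ is a known $n\times p$ matrix of rank less than $n$, and $\theta$ is unknown. The random effect $u\sim\mathcal N(0,\Omega)$ is independent of $\xi$, with $\Omega$ known and possibly zero. The problem is
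$$\mathcal H_0:\varepsilon=0\quad\text{versus}\quad\mathcal H_1:\varepsilon\in(0,1)\text{ given}. \tag{2}$$
The risk of a test is the sum of its two error probabilities, each maximized over $\theta$. A sequence of tests is asymptotically powerful if its risk tends to 0, and asymptotically powerless if the lower limit of its risk is at least 1.

Let $m=n-\operatorname{rank}X$. Choose an $m\times n$ matrix $Q$ with $QX=0$ and $Q(I+\Omega)Q^\top=I$, and set
$$R=QY,\qquad B=(1-\sigma^2)Q^\top Q.$$
Then $0\preceq B\prec I$, and $B$ does not depend on the choice of $Q$. When $\Omega=0$, we have $B=(1-\sigma^2)(I-H)$, where $H$ is the hat matrix.

For $T\subset[n]$, let $B_T$ be the corresponding principal submatrix. Let $S_\eta$ denote a random subset of $[n]$ that contains each index independently with probability $\eta$. Define
$$v(T)=\det\big(I-(B_T)^2\big)^{-1/2},\qquad V_\eta(S)=\sum_{T\subset S}\eta^{|T|}(1-\eta)^{|S|-|T|}\,v(T), \tag{3}$$
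with $v(\emptyset)=1$. The *critical proportion* is
$$\varepsilon_*=\min\{\varepsilon_\dagger,\ 1/\|B\|_F\},\qquad \varepsilon_\dagger=\sup\big\{\eta\in(0,1]:\ \mathbb P(V_\eta(S_\eta)>2)\le1/2\big\}, \tag{4}$$
where $\|\cdot\|_F$ is the Frobenius norm. Our main result (Theorems 1 and 2) is that the minimax risk satisfies
$$1-C\sqrt{\varepsilon/\varepsilon_*}\ \le\ \mathrm{risk}^*\ \le\ C\,\varepsilon_*/\varepsilon \tag{5}$$
for all $n,X,\Omega,\sigma,\varepsilon$ as above. Throughout, $C$ denotes a universal constant that may change between occurrences. We have not tried to optimize it.

To interpret (3), take $\Omega=0$, so that $I-B_T=\sigma^2I+(1-\sigma^2)H_T$. For small $\sigma$, the weight $v(T)$ is large when the rows of $X$ indexed by $T$ have small leverage, or are close to linearly dependent. In the second case a combination of their residuals escapes the blur, even if no single residual does.

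We also obtain the following.

(a) *A formula by expectations.* Up to a factor of order $\log n$, $\min\{\varepsilon_*,n^{-1/2}\}$ is given by a deterministic covering problem (Proposition 2).

(b) *Adaptation.* If $\varepsilon\le n^{-1/2}$ and $\sigma\ge e^{-n}$, a generalized likelihood ratio test is asymptotically powerful once $\varepsilon\ge360\,\varepsilon_*\log n$, even with the scale of the noise unknown (Proposition 4).

(c) *Explicit boundaries.* Take $\Omega=0$ and
$$\varepsilon=n^{-\beta},\qquad\sigma=n^{-\gamma},\qquad p=n^{\alpha+o(1)},\qquad\alpha,\beta\in(0,1),\ \gamma>0\text{ fixed}. \tag{6}$$
The boundary $\gamma=2\beta-1$ of [5] is attained under every design exactly when $\gamma\le(1-\alpha)/2$ (Theorem 3). For a balanced one-way layout with $\alpha<1/3$, the boundary is a staircase with infinitely many steps (Theorem 4).

For independent observations with a known null, the theory is well developed: see Cai, Jeng and Jin [6], Cai and Wu [7] and Kotekal [14]. Hall and Jin [11], Arias-Castro, Candès and Plan [4] and Ingster, Tsybakov and Verzelen [13] allow correlated noise or a design matrix, under decay, incoherence or randomness assumptions. Their signals are added to the noise. This can represent $\sigma>1$, a case we do not treat, but not $\sigma<1$.

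Closer to our setting, Arias-Castro, Bubeck and Lugosi [3] detect an equicorrelated subset of a Gaussian sample, and Ameen and Hajek [2] detect one tight cluster at an unknown location on the circle. Compton and Valiant [9] and Compton and Schramm [8] study estimation of a mean and of regression coefficients when a few unidentified observations are very precise. We know of no earlier detection boundary for (1) that holds for a general design.

## 2 The likelihood ratio test

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $R$ under the two hypotheses. They do not depend on $\theta$, and
$$\mathrm{risk}^*=1-\mathrm{TV}(\mathbb P_0,\mathbb P_1).$$
Indeed, the likelihood ratio test based on $R$ has this risk. Conversely, give $X\theta$ the prior $\mathcal N(0,\lambda H)$. Observing $Y$ is equivalent to observing $(R,HY)$. Under either hypothesis, the total variation distance between the laws of $(R,HY)$ and $(R,X\theta)$ tends to 0 as $\lambda\to\infty$, and $X\theta$ is independent of $R$.

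Let $a_1,\dots,a_n$ be the columns of $A=\sqrt{1-\sigma^2}\,Q$, so that $B=A^\top A$. Let $A_T$ consist of the columns in $T$, and put
$$G=AA^\top,\qquad G_T=A_TA_T^\top,\qquad\Sigma_T=I-G_T,\qquad D_T=\Sigma_T^{-1}-I,$$
$$\tau(T)=\operatorname{tr}(G_TG)=\sum_{i\in T}\sum_{j=1}^nB_{ij}^2.$$
Note that $\tau(\{i\})\le1$ and $\tau([n])=\|B\|_F^2\le n$.

Given the set $S$ of contaminated indices, $R\sim\mathcal N(0,\Sigma_S)$. The density of this law with respect to $\mathbb P_0$ is
$$L_S(r)=\det(I-B_S)^{-1/2}\exp\big(-\tfrac12r^\top D_Sr\big).$$
The likelihood ratio at proportion $\eta$ is $L^\eta(r)=\mathbb E[L_{S_\eta}(r)]$.

### 2.1 The critical proportion

Clearly $v\ge1$. Fischer's determinant inequality, applied to $I-B$ and to $I+B$, gives
$$v(T\cup T')\ge v(T)\,v(T')\qquad\text{for disjoint }T,T'. \tag{7}$$
Hence $v$ is increasing. Since $V_\eta(S)=\mathbb E[v(S\cap S_\eta)]$ for fixed $S$, the function $V_\eta(S)$ is increasing in $\eta$ and in $S$, and it also satisfies (7). Also, $\mathbb P(S_\eta\neq\emptyset)\le n\eta$, so $\varepsilon_*\ge1/(2n)$.

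As a check, take $X=0$ and $\Omega=0$. Then $V_\eta(S)=(1+\eta\chi)^{|S|}$ with $\chi=[\sigma^2(2-\sigma^2)]^{-1/2}-1$. So $\varepsilon_*$ is of order $\min\{1,\max\{1/n,(n\chi)^{-1/2}\}\}$, which recovers the boundaries of [5] for $\sigma<1$.

**Lemma 1.** *Let $k\ge1$ be an integer.*

*(i) If $\eta<\varepsilon_\dagger$, then $\mathbb P\big(V_{\eta/k}(S_{\eta/k})>1+1/k\big)\le2/k$.*

*(ii) If $\varepsilon_\dagger<\eta\le1/k$, then $\mathbb P\big(V_\eta(S_{k\eta})<2^{k/4}\big)\le4/k$.*

*Proof.* For $\delta\le 1/k$, split $S_{k\delta}$ into $k$ parts by giving its elements independent uniform labels. Each part is distributed as $S_\delta$. Let $N$ count the parts on which $V_\eta>2$, and let $q=\mathbb P(V_\eta(S_\delta)>2)$.

Given one part, any other part is a Bernoulli subset of its complement. The conditional probability that the second part is counted is therefore a decreasing function of the first part. By Harris's inequality the two indicators are negatively correlated. So $\mathbb EN=kq$ and $\operatorname{Var}N\le kq(1-q)$.

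For (i), take $\delta=\eta/k$. Then $1/2\le\mathbb P(N=0)\le1/(kq)$, so $q\le2/k$. By (7), $v-1$ is superadditive on disjoint sets. Splitting $S\cap S_\eta$ into $k$ parts therefore gives $V_\eta(S)-1\ge k(V_{\eta/k}(S)-1)$ for every $S$, and (i) follows.

For (ii), take $\delta=\eta$. Then $q>1/2$, so $\mathbb P(N<k/4)\le4/k$ by Chebyshev's inequality. Finally, $V_\eta(S_{k\eta})\ge2^N$. ∎

**Lemma 2.** *Let $\lambda_i\in[0,1]$, $\lambda(T)=\sum_{i\in T}\lambda_i$, and $c>0$. For every fixed $S$,*
$$\mathbb E\big[v(S\cap S_\eta)e^{c\lambda(S_\eta)}\big]\le\exp\big(e^c\eta\lambda([n])\big)\,V_{e^c\eta}(S)\qquad\text{if }e^c\eta\le1,$$
$$\mathbb E\big[v(S\cap S_\eta)e^{-c\lambda(S_\eta)}\big]\ge\exp\big(-c\eta\lambda([n])\big)\,V_{e^{-c}\eta}(S).$$

*Proof.* Tilting the law of $S_\eta$ by $e^{\pm c\lambda}$ gives another product law. Its inclusion probabilities are at most $e^c\eta$ in the first case and at least $e^{-c}\eta$ in the second, and $v$ is increasing. The normalizing constants are bounded using $e^{c\lambda_i}-1\le e^c\lambda_i$ and Jensen's inequality, respectively. ∎

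### 2.2 Below the critical proportion

**Theorem 1.** *For the problem (1)–(2), every test has risk at least $1-C\sqrt{\varepsilon/\varepsilon_*}$. In particular, all tests are asymptotically powerless when $\varepsilon/\varepsilon_*\to0$.*

*Proof.* We use the familiar second moment method, conditionally on the contaminated set. Fix $S,S'$ and let $T=S\cap S'$. Let $s_1\ge s_2\ge\cdots$ be the singular values of the block $B_{SS'}$. A Gaussian integral gives
$$\mathbb E_0[L_SL_{S'}]=\det(I-G_SG_{S'})^{-1/2}=\prod_j(1-s_j^2)^{-1/2}.$$
We compare the $s_j$ with the eigenvalues $b_1\ge b_2\ge\cdots$ of $B_T$, padded with zeros.

For $x$ supported on $S$ and $y$ supported on $S'$, consider the quadratic forms
$$M=|x|^2+|y|^2-2x^\top By,\qquad M_0=|x|^2+|y|^2-2x_T^\top By_T,$$
where $x_T$ is $x$ with its entries outside $T$ set to zero. Their $j$th smallest eigenvalues are $1-s_j$ and $1-b_j$, for $j\le\min\{|S|,|S'|\}$.

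Put $d=(x-y)_T$, $w=(x+y)_T$ and $z=(x+y)_{T^c}$. Write $\|w\|_*^2=w^\top(I-B)w$, which is at most $|w|^2$. We have
$$M=\tfrac12\|x+y\|_*^2+\tfrac12(x-y)^\top(I+B)(x-y).$$
Outside $T$, the vectors $x$ and $y$ have disjoint supports. Hence
$$2M\ge\|w+z\|_*^2+|d|^2+|z|^2,$$
$$M_0\le|z|^2+\tfrac12\|w\|_*^2+|d|^2\le\|w+z\|_*^2+|d|^2+2|z|^2.$$
So $M_0\le4M$, and therefore $1-s_j\ge(1-b_j)/4$.

If $s_j>1/2$, this gives $1-s_j^2\ge\frac3{16}(1-b_j^2)\ge e^{-2}(1-b_j^2)$. If $s_j\le1/2$, then $1-s_j^2\ge e^{-2s_j^2}$. In both cases $1-s_j^2\ge e^{-8s_j^2}(1-b_j^2)$, and so
$$\mathbb E_0[L_SL_{S'}]\le v(S\cap S')\exp\big(4\|B_{SS'}\|_F^2\big). \tag{8}$$

We may assume that $k=\lfloor\varepsilon_*/(2e^4\varepsilon)\rfloor\ge1$, since otherwise the theorem is trivial for $C$ large. Average (8) over $S'\sim S_\varepsilon$, using Lemma 2 with $\lambda_j=\sum_{i\in S}B_{ij}^2$:
$$\mathbb E_1[L^\varepsilon\mid S]\le\exp\big(e^4\varepsilon\tau(S)\big)\,V_{e^4\varepsilon}(S).$$
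By Lemma 1(i) with $\eta=\varepsilon_*/2$, and monotonicity, the last factor is at most $1+1/k$ with probability at least $1-2/k$. Jensen's inequality now gives
$$\mathbb E_0\sqrt{L^\varepsilon}=\mathbb E_1\big[(L^\varepsilon)^{-1/2}\big]\ge\mathbb E\Big[\mathbb E_1[L^\varepsilon\mid S]^{-1/2}\Big]\ge1-\frac3k-e^4\varepsilon^2\|B\|_F^2\ge1-\frac{C\varepsilon}{\varepsilon_*}.$$
We conclude with the inequality $\mathrm{TV}^2\le2(1-\mathbb E_0\sqrt{L^\varepsilon})$. ∎

### 2.3 Above the critical proportion

A large second moment does not by itself give a test. We need to show that a likelihood ratio is large with high probability, while $V$ may be dominated by sets $T$ of any size. The idea is to use the likelihood ratio for a proportion $\eta$ *smaller* than the true one. Part of the contamination then matches the assumed model, which keeps the statistic from being small. The surplus makes it large.

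The proof borrows two standard devices. One is two-round exposure, from random graph theory. The other is resampling a planted set from its posterior, as in the planting arguments of Achlioptas and Coja-Oghlan [1] and Mossel, Niles-Weed, Sun and Zadik [15].

We first need a trace bound that is uniform in $\sigma$, although $D_U$ can be as large as $\sigma^{-2}$.

**Lemma 3.** *For $U\subset[n]$, let $N^U=(a_i^\top D_Ua_j)_{i,j\notin U}$.*

*(i) We have $0\preceq N^U\preceq I$ and $\operatorname{tr}N^U\le\tau(U)$.*

*(ii) If $T,J,U$ are disjoint, then $\sum_{i\in J}N^{T\cup U}_{ii}\le2\tau(T)+2\sum_{i\in T\cup J}N^U_{ii}$.*

*Proof.* We have $G-G_U\prec\Sigma_U$. So the vectors $a_i'=\Sigma_U^{-1/2}a_i$, $i\notin U$, have Gram matrix $B_{U^c}+N^U\prec I$. As $D_U\succeq0$, this gives the first claim. Since $D_U=G_U+G_U^2\Sigma_U^{-1}$,
$$\operatorname{tr}N^U=\operatorname{tr}\big(D_U(G-G_U)\big)\le\operatorname{tr}\big(G_U(G-G_U)\big)+\operatorname{tr}(G_U^2)=\tau(U).$$

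For (ii), define $D_T'$ from the vectors $a_i'$ as $D_T$ was defined from the $a_i$. Then $N_{ii}^{T\cup U}-N_{ii}^U=a_i'^\top D_T'a_i'$. Part (i), applied to the vectors $a_i'$, gives
$$\sum_{i\in J}\big(N_{ii}^{T\cup U}-N_{ii}^U\big)\le\sum_{i\in T}\sum_{j\notin U}(B_{ij}+N_{ij}^U)^2\le2\tau(T)+2\sum_{i\in T}N^U_{ii},$$
where the last step uses $(N^U)^2\preceq N^U$. ∎

**Proposition 1.** *Let $c_0=e^{-71}$, $0<\eta\le\varepsilon/2$ and $\delta=(\varepsilon-\eta)/(1-\eta)$, so that $\varepsilon/2\le\delta\le\varepsilon$. Under $\mathcal H_1$, one can construct jointly with $R$ a set $F\sim S_\delta$ and a variable $W\ge0$ such that*
$$\log L^\eta(R)\ge\log V_{c_0\eta}(F)-W,\qquad\mathbb EW\le5+139\,\varepsilon\eta\|B\|_F^2.$$

*Proof.* We will repeatedly use the inequality $(x-a)_+\le x^2/(4a)$, valid for $a>0$, and its consequence
$$\mathbb EZ\le t\ \text{ and }\ \operatorname{Var}Z\le2t\quad\Longrightarrow\quad\mathbb E(Z-3t)_+\le1/4. \tag{9}$$

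*Splitting the contamination.* Draw $F\sim S_\delta$. Then draw $E\subset F^c$, including each index independently with probability $\eta$. The union $F\cup E$ is distributed as $S_\varepsilon$, and we take it as the contaminated set.

For $T\subset F$, let
$$q_T=\eta^{|T|}(1-\eta)^{|F|-|T|},\qquad\Lambda_T(r)=\mathbb E[L_{T\cup E}(r)\mid F].$$
For every value of $F$, we have the identity
$$L^\eta=\sum_{T\subset F}q_T\Lambda_T. \tag{10}$$

Let $\omega=\sum_{i\in F}N^E_{ii}$. Given $E$, an index outside $E$ belongs to $F$ with probability $\delta/(\delta+1-\varepsilon)\le\varepsilon$. So Lemma 3(i) gives
$$\mathbb E\omega\le\varepsilon\,\mathbb E\tau(E)\le\varepsilon\eta\|B\|_F^2. \tag{11}$$
We claim that, for every $T\subset F$,
$$W_T:=\big(\log v(T)-71\tau(T)-\log\Lambda_T(R)\big)_+\quad\text{satisfies}\quad\mathbb E[W_T\mid F]\le5+68\,\mathbb E[\omega\mid F]. \tag{12}$$
Until (12) is proved, $F$ and $T$ are fixed and all expectations are conditional on $F$.

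*Restoring the noise on $F\setminus T$.* Let $J=F\setminus T$ and $U=T\cup E$. Let $\tilde R=R+A_J\zeta$, where $\zeta$ is an independent standard normal vector. Given $U$, we have $\tilde R\sim\mathcal N(0,\Sigma_U)$. Thus $\tilde R$ has density exactly $\Lambda_T$ with respect to $\mathbb P_0$, and
$$\mathbb E\big(\log L_T(\tilde R)-\log\Lambda_T(\tilde R)\big)_+\le\mathbb E\big[L_T(\tilde R)/\Lambda_T(\tilde R)\big]=1. \tag{13}$$

Next,
$$\log v(T)-\log L_T(\tilde R)=\tfrac12\tilde R^\top D_T\tilde R-\tfrac12\log\det(I+B_T).$$
Since $\Sigma_U\preceq\Sigma_T$, we have $D_T^{1/2}\Sigma_UD_T^{1/2}\preceq G_T$. So given $U$, the form $\tilde R^\top D_T\tilde R$ has mean at most $\operatorname{tr}B_T$ and variance at most $2\|B_T\|_F^2$. Using $b-\log(1+b)\le b^2/2$, $\|B_T\|_F^2\le\tau(T)$ and (9), we get
$$\mathbb E\big(\log v(T)-\log L_T(\tilde R)-3\tau(T)\big)_+\le1/4. \tag{14}$$

*Removing the added noise.* Draw $U'$ from the conditional law of $U$ given $\tilde R$, independently of everything else given $\tilde R$. Then $(\tilde R,U')$ has the same law as $(\tilde R,U)$. By Bayes' formula,
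$$\frac{\Lambda_T(R)}{\Lambda_T(\tilde R)}=\mathbb E\big[e^{-\Delta}\mid R,\tilde R\big],\qquad\Delta:=\log L_{U'}(\tilde R)-\log L_{U'}(R).$$
By Jensen's inequality,
$$\log\Lambda_T(\tilde R)-\log\Lambda_T(R)\le\mathbb E[\Delta\mid R,\tilde R]. \tag{15}$$

Define
$$h=A_J^\top\tilde R,\qquad g=A_J^\top D_U\tilde R,\qquad N=A_J^\top D_UA_J,\qquad t=\operatorname{tr}N,$$
and define $g',N',t'$ in the same way from $U'$. By Lemma 3(i), $N$ and $N'$ lie between 0 and $I$. Substituting $R=\tilde R-A_J\zeta$ gives
$$\Delta=-\zeta^\top g'+\tfrac12\zeta^\top N'\zeta.$$
Given $(\tilde R,U,U')$, the vector $\zeta$ is Gaussian with mean $A_J^\top\Sigma_U^{-1}\tilde R=h+g$ and covariance at most $I$. Write $\zeta=h+g+z$. Then
$$\Delta\le\big(-z^\top g'-|g'|^2\big)-h^\top g'+2|g|^2+\tfrac32\big(|g'|^2+h^\top N'h+z^\top N'z\big). \tag{16}$$

We bound the terms of (16) under three different conditionings.

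- Given $(\tilde R,U,U')$, the variable $z^\top g'$ is centered with variance at most $|g'|^2$. So the positive part of the first bracket has mean at most $1/4$. Also, $z^\top N'z$ has mean at most $t'$ and variance at most $2t'$.

- Given $U'$, we have $\tilde R\sim\mathcal N(0,\Sigma_{U'})$. So $(h,g')$ is centered Gaussian, with covariance blocks $\Gamma_{hh}\preceq I$ and $\Gamma_{gg}=A_J^\top D_{U'}G_{U'}A_J\preceq N'$. Thus $|g'|^2$ and $h^\top N'h$ each have mean at most $t'$ and variance at most $2t'$. The same holds for $-h^\top g'$. Its mean is $-\operatorname{tr}(A_J^\top G_{U'}A_J)\le0$. Its variance is $\operatorname{tr}(\Gamma_{hh}\Gamma_{gg})+\operatorname{tr}(\Gamma_{hg}^2)\le2t'$, because $\Gamma_{hg}^\top\Gamma_{hg}\preceq\Gamma_{gg}$.

- Given $U$, the variable $|g|^2$ likewise has mean at most $t$ and variance at most $2t$.

Applying (9) conditionally to each term and adding, we get
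$$\mathbb E\big(\Delta-17(t+t')\big)_+\le3.$$
By Lemma 3(ii), $t\le2\tau(T)+2\omega$. Moreover, $t'$ has the same law as $t$. Hence
$$\mathbb E\big(\Delta-68\tau(T)\big)_+\le3+68\,\mathbb E\omega.$$
Combining this with (13), (14) and (15) proves (12).

*Summing over $T$.* Let $\pi_T$ be the probability weights on subsets of $F$ proportional to $q_Tv(T)e^{-71\tau(T)}$. They depend only on $F$. By (10) and Jensen's inequality,
$$\log L^\eta(R)\ge\log\sum_{T\subset F}q_Tv(T)e^{-71\tau(T)}-\sum_{T\subset F}\pi_TW_T.$$
By Lemma 2 with $\lambda(T)=\tau(T\cap F)$, the first term on the right is at least $\log V_{c_0\eta}(F)-71\eta\tau(F)$. Take $W=71\eta\tau(F)+\sum_T\pi_TW_T$. The bound on $\mathbb EW$ follows from (11), (12) and $\mathbb E\tau(F)\le\varepsilon\|B\|_F^2$. ∎

**Theorem 2.** *For the problem (1)–(2), the likelihood ratio test based on $R$ has risk at most $C\varepsilon_*/\varepsilon$. In particular, it is asymptotically powerful when $\varepsilon/\varepsilon_*\to\infty$.*

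*Proof.* It suffices to find one test with this risk. Let $\rho=\varepsilon/\varepsilon_*$. We may assume that $\rho\ge8/c_0$. If $\varepsilon^2\|B\|_F^2>\rho$, the chi-squared test of Proposition 3 below has risk at most $20/\rho$.

Suppose then that $\varepsilon^2\|B\|_F^2\le\rho$. This forces $\varepsilon_*<1/\|B\|_F$, so $\varepsilon_*=\varepsilon_\dagger$. Choose any
$$\eta\in[2\varepsilon_*/c_0,\ 4\varepsilon_*/c_0]. \tag{17}$$
Then $\eta\le\varepsilon/2$ and $\varepsilon\eta\|B\|_F^2\le4/c_0$, so Proposition 1 applies with $\mathbb EW\le C$.

Let $k=\lfloor\rho/4\rfloor$, so that $2k\varepsilon_*\le\delta$. By Lemma 1(ii) at the proportion $2\varepsilon_*$, and monotonicity, with probability at least $1-4/k$ we have
$$\log V_{c_0\eta}(F)\ge(k/4)\log2\ge\rho/30.$$
Markov's inequality for $W$ then gives
$$\mathbb P_1(\log L^\eta\le\rho/60)\le C/\rho. \tag{18}$$
On the other hand, $\mathbb E_0L^\eta=1$, so $\mathbb P_0(\log L^\eta>\rho/60)\le e^{-\rho/60}$. ∎

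### 2.4 A formula by expectations

A natural way to bound $V_\eta(S_\eta)$ is to discard some unlikely sets by a union bound and take expectations over the rest. In the sparse regime, this loses at most a logarithm. Define
$$\Theta(\eta)=\min_{\mathcal B}\Big\{\sum_{T\in\mathcal B}\eta^{|T|}+\sum_{T\text{ containing no member of }\mathcal B}\eta^{2|T|}\big(v(T)-1\big)\Big\},$$
where $\mathcal B$ ranges over families of subsets of $[n]$. Let $\bar\varepsilon=\sup\{\eta\le n^{-1/2}:\Theta(\eta)\le1/2\}$.

We use the theorem of Park and Pham [16] in the following form. There is a universal $K\ge2$ such that, if $n\ge2$ and $\mathcal F$ is an increasing family with $\mathbb P(S_\eta\in\mathcal F)\le1/2$, then some family $\mathcal B$ satisfies $\sum_{T\in\mathcal B}(\eta/(K\log n))^{|T|}\le1/2$ and every member of $\mathcal F$ contains a member of $\mathcal B$.

**Proposition 2.** *For $n\ge2$, we have $\bar\varepsilon\le\min\{\varepsilon_*,n^{-1/2}\}\le C\bar\varepsilon\log n$.*

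*Proof.* Since $\|B\|_F\le\sqrt n$, we may replace $\varepsilon_*$ by $\varepsilon_\dagger$. We have $V_\eta(S)-1\le\sum_{T\subset S}\eta^{|T|}(v(T)-1)$. The union bound and Markov's inequality then give $\mathbb P(V_\eta(S_\eta)>2)\le\Theta(\eta)$, which proves the first inequality.

For the second, let $\eta=\min\{\varepsilon_\dagger,n^{-1/2}\}/40$, and let $S,S'$ be independent copies of $S_\eta$. Lemma 1(i), at the proportion $32\eta$ with $k=16$, gives $\mathbb P(V_\eta(S\cup S')>2)\le1/8$. So the increasing family
$$\mathcal F=\{T:\mathbb P(V_\eta(T\cup S)>2)>1/2\}$$
satisfies $\mathbb P(S'\in\mathcal F)\le1/4$. Moreover,
$$\begin{aligned}1&\ge\mathbb E\big[(V_\eta(S)-1)\,\mathbb I\{V_\eta(S)\le2\}\big]\\&=\sum_T\eta^{2|T|}(v(T)-1)\,\mathbb E\big[(1-\eta)^{|S\setminus T|}\,\mathbb I\{V_\eta(T\cup S)\le2\}\big].\end{aligned}$$
For $T\notin\mathcal F$, the last expectation is at least $1/2-n\eta^2\ge1/4$. Hence $\sum_{T\notin\mathcal F}\eta^{2|T|}(v(T)-1)\le4$. Taking $\mathcal B$ from the theorem of Park and Pham, we get $\Theta(\eta/(4K\log n))\le1/8+4/16<1/2$. ∎

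## 3 Other tests

We now consider two statistics that do not involve $(\varepsilon,\sigma)$.

### 3.1 The chi-squared test

This test rejects for small values of $|Q^\top R|^2$, which is the residual sum of squares when $\Omega=0$. It accounts for the term $1/\|B\|_F$ in (4).

**Proposition 3.** *For the problem (1)–(2), the chi-squared test with a suitable critical value has risk at most $20/(\varepsilon^2\|B\|_F^2)$.*

*Proof.* The statistic is proportional to $R^\top GR$. Under $\mathcal H_0$, this has mean $\operatorname{tr}B$ and variance $2\|B\|_F^2$.

Given the contaminated set $S$, it has mean $\operatorname{tr}B-\tau(S)$ and variance at most $2\|B\|_F^2$. Also, $\mathbb E\tau(S)=\varepsilon\|B\|_F^2$ and $\operatorname{Var}\tau(S)\le\|B\|_F^2$. Place the critical value at $\operatorname{tr}B-\varepsilon\|B\|_F^2/2$ and apply Chebyshev's inequality under each hypothesis. ∎

### 3.2 The generalized likelihood ratio test

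Suppose now that $Y=X\theta+\kappa(u+\xi)$, where the scale $\kappa>0$ is also unknown. Let $f_{\varepsilon,\sigma,\kappa}$ be the density of $R$, and let $f_\kappa$ be its density under the null. The test rejects when
$$\frac{\max_{\eta,s,\ell}f_{\eta,s,\ell}(R)}{\sup_{\ell>0}f_\ell(R)}\ge n^5, \tag{19}$$
where the maximum is over the grids
$$\eta\in\{2^{-j}:1\le j\le n\},\qquad s\in\{e^{-j/n}:1\le j\le n^2\},\qquad\ell\in\{e^{j/n}:j\in\mathbb Z\}\cap\big[|R|/n,\ n|R|\big].$$

**Proposition 4.** *For any sequence of designs and covariances $\Omega$, the test (19) is asymptotically powerful, uniformly in $\kappa$, when $e^{-n}\le\sigma<1$ and $360\,\varepsilon_*\log n\le\varepsilon\le n^{-1/2}$.*

*Proof.* Under the null, $1/n\le|R|/\kappa\le n$ with probability tending to 1. On this event, the maximum runs over a subset of a deterministic grid with $O(n^4\log n)$ points. For each point, the ratio is at most $f_{\eta,s,\ell}(R)/f_\kappa(R)$, which has mean 1. So the Type I error tends to 0.

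Under the alternative, round $\sigma$ and $\kappa$ down to integer powers of $e^{1/n}$. Given $S$, this changes the covariance of $R$ by a factor between $e^{-4/n}$ and 1 in the positive semidefinite order. The law of $R$ therefore changes by $O(n^{-1/2})$ in total variation. Lowering $\sigma$ cannot increase $\varepsilon_*$. So we may assume that $\sigma$ and $\kappa$ are such powers.

We have $\varepsilon^2\|B\|_F^2\le1$ and $\varepsilon_*\ge1/(2n)$. For large $n$, the grid thus contains an $\eta$ satisfying (17), and (18) applies. It shows that $L^\eta(R/\kappa)\ge n^6$ with probability tending to 1. With $x=|R|^2/(m\kappa^2)$,
$$\frac{f_{\eta,\sigma,\kappa}(R)}{\sup_\ell f_\ell(R)}=L^\eta(R/\kappa)\exp\Big(-\frac m2(x-1-\log x)\Big).$$

Write $R/\kappa=\Sigma_S^{1/2}Z$, with $Z$ standard normal and independent of $S$. Then $mx=|Z|^2-Z^\top G_SZ$, and the subtracted term is nonnegative with mean at most $\varepsilon m$. So $x=|Z|^2/m-O_P(n^{-1/2})$. Treating separately subsequences on which $m$ is bounded or diverges, we get $m(x-1-\log x)=O_P(1)$. We also get $\kappa\in[|R|/n,n|R|]$ with probability tending to 1. Hence (19) holds with probability tending to 1. ∎

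## 4 Some specific designs

We take $\Omega=0$ and the parameterization (6). Put
$$w(T)=\det\big(\sigma^2I+(1-\sigma^2)H_T\big)^{-1/2},\qquad\text{so that}\qquad2^{-|T|/2}w(T)\le v(T)\le w(T). \tag{20}$$
Both boundaries below lie in $(1/2,1)$. By (4) and Theorems 1 and 2, it suffices to consider $\beta\in(1/2,1)$ and $S=S_\varepsilon$, and to show that $V_\varepsilon(S)$ tends in probability to $\infty$ when $\beta$ is below the boundary and to 1 when it is above. For such $\beta$, we have $|S|/(n\varepsilon)\to1$ and $(1-\varepsilon)^{|S|}\to1$ in probability.

By Proposition 4, the test (19) also attains both boundaries in the sparse regime.

### 4.1 Gaussian designs

**Theorem 3.** *Assume $\Omega=0$ and (6), and let*
$$\beta_G=\max\Big\{\min\Big(\frac{1+\gamma}2,\ \frac{3-\alpha}4\Big),\ \min\Big(\frac{1+\gamma-\alpha}2,\ 1-\alpha\Big)\Big\}.$$
*If $\beta<\beta_G$, the likelihood ratio test is asymptotically powerful for every sequence of designs with $p$ columns. If $\beta>\beta_G$ and $X$ has iid standard normal entries, then $\mathrm{risk}^*\to1$ in probability over $X$.*

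As $\gamma$ grows, $\beta_G$ follows the boundary of [5] until $\gamma=(1-\alpha)/2$, and then stalls at $(3-\alpha)/4$. If $\alpha<1/3$, it rises again between $\gamma=(1+\alpha)/2$ and $\gamma=1-\alpha$. The second rise comes from sets of more than $p$ observations that can be fitted almost exactly.

*Proof. Any design.* At least half of the rows have $H_{ii}\le2p/n$. With probability tending to 1, $S$ contains at least $n\varepsilon/4$ of them. The singletons in (3) then contribute at least a constant multiple of
$$n\varepsilon^2(\sigma^2+2p/n)^{-1/2}.$$
This diverges when $\beta$ is below the first minimum.

Next, $H_T$ has rank at most $p$, so $v(T)\ge(\sqrt2\sigma)^{p-|T|}$ once $\sqrt2\sigma\le1$. Hence
$$\log V_\varepsilon(S)\ge-\gamma p\log n+|S|\log\Big(1-\varepsilon+\frac\varepsilon{\sqrt2\sigma}\Big).$$
The last term is at least of order $n\varepsilon\min\{1,\varepsilon/\sigma\}$. It dominates when $\beta$ is below the second minimum.

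*Gaussian design.* With probability tending to 1, $\|X\|_{\rm op}\le2\sqrt n$, and then $(1-\sigma^2)H\succeq XX^\top/(8n)$ for large $n$. On this event, the base-times-height formula for Gram determinants gives
$$w(T)\le\bar w(T):=\prod_{j=1}^{|T|}\big(\sigma^2+d_j^2/(8n)\big)^{-1/2}.$$
Here $d_j$ is the distance from the $j$th row of $X$ indexed by $T$ to the span of the earlier ones.

For $j\le p$, the $d_j^2$ are independent chi-squared variables with $p-j+1$ degrees of freedom. Every factor of $\bar w(T)$ is at most $1/\sigma$. For $j\le p/2$, we have $\mathbb E[1/d_j]\le(p-j-1)^{-1/2}$, so the $j$th factor has mean at most $\mu:=\min\{1/\sigma,\ 6\sqrt{n/p}\}$.

For a fixed $S$ with $|S|\le k:=\lceil2n\varepsilon\rceil$, we therefore have
$$\mathbb E\sum_{\emptyset\ne T\subset S}\varepsilon^{|T|}\bar w(T)\le\sum_{1\le t\le p/2}(k\varepsilon\mu)^t+\sum_{p/2<t\le k}\Big(\frac{2ek\varepsilon}{p\sigma}\Big)^t.$$
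Since $\beta$ exceeds the first minimum, $k\varepsilon\mu\to0$, and the first sum tends to 0. Since $\beta$ exceeds the second minimum, either $k=o(p)$ or $k\varepsilon/\sigma=o(p)$. The second sum is then eventually empty, or tends to 0. By (20), $V_\varepsilon(S)\to1$ in probability jointly in $(X,S)$. Hence $\mathbb P(V_\varepsilon(S)>2\mid X)\le1/2$ with probability tending to 1. ∎

### 4.2 The one-way layout

Suppose that the observations form $p$ known groups of size $r=n/p$, each with its own unknown mean. All leverages equal $p/n$, as they approximately do for a Gaussian design. But any two rows in the same group are linearly dependent, and this changes the boundary.

**Theorem 4.** *For the balanced one-way layout with $\Omega=0$ and (6), let*
$$\beta_O=\sup_{t\in\{1,2,\dots\}}\min\Big\{1-\alpha+\frac\alpha t,\ \beta_t\Big\},\qquad\beta_t=\frac{1-\alpha+\gamma}2+\frac{\alpha-\big(\gamma-\frac{1-\alpha}2\big)_+}{2t}.$$
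*The likelihood ratio test is asymptotically powerful if $\beta<\beta_O$, and every test is asymptotically powerless if $\beta>\beta_O$.*

*Proof.* Let $\nu=\sigma(\sigma^2+(1-\sigma^2)/r)^{-1/2}$. A set $T$ of $t$ indices from one group has
$$w(T)=\sigma^{1-t}\big(\sigma^2+(1-\sigma^2)t/r\big)^{-1/2}\in\big[t^{-1/2}\nu\sigma^{-t},\ \nu\sigma^{-t}\big].$$
Let $Z_t$ count the sets of this kind contained in $S$. Then $\mathbb EZ_t\le p(r\varepsilon)^t$, and the two sides have the same order for fixed $t$. For fixed $t$,
$$p(r\varepsilon)^t=n^{t(1-\alpha+\alpha/t-\beta)+o(1)},\qquad p\nu(r\varepsilon^2/\sigma)^t=n^{2t(\beta_t-\beta)+o(1)}. \tag{21}$$

Suppose that $\beta<\min\{1-\alpha+\alpha/t,\ \beta_t\}$ for some $t$. Sorting pairs of sets by the size $s$ of their intersection gives
$$\frac{\operatorname{Var}Z_t}{(\mathbb EZ_t)^2}=O\Big(\sum_{s=1}^t\frac1{p(r\varepsilon)^s}\Big)\to0.$$
So, with probability tending to 1, these sets contribute to $V_\varepsilon(S)$ at least a constant multiple of $p\nu(r\varepsilon^2/\sigma)^t$. This diverges by (21).

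Suppose now that $\beta>\beta_O$. Since $B$ is block diagonal, $V_\varepsilon$ factors over the groups, and
$$\log V_\varepsilon(S)\le\sum_{t\ge1}Z_t\,\nu(\varepsilon/\sigma)^t. \tag{22}$$
If $\beta>(1-\alpha+\gamma)/2$, then $r\varepsilon^2/\sigma\to0$. The mean of the right side of (22) is then $O(p\nu r\varepsilon^2/\sigma)$, which tends to 0 because $\beta>\beta_1$.

Otherwise, letting $t\to\infty$ in the definition of $\beta_O$ shows that $\beta>1-\alpha$. Let $t_0$ be the least $t$ with $\beta>1-\alpha+\alpha/t$. By (21), with probability tending to 1 we have $Z_{t_0}=0$, and hence $Z_t=0$ for all $t\ge t_0$. Each $t<t_0$ has $\beta>\beta_t$, so the finitely many remaining terms of (22) have means tending to 0. ∎

The term $t=1$ and the limit $t\to\infty$ reproduce the two minima in $\beta_G$. The other terms come from the rare groups that contain $t$ contaminated observations.

When $\alpha<1/3$, every one of these terms matters. For $t\ge2$, let
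$$\gamma_t=1-\alpha+\frac{1+\alpha}{2(t-1)}.$$
At $\gamma=\gamma_t$, direct substitution gives $\beta_t=1-\alpha+\alpha/t$. Also $\beta_s<\beta_t$ for $s<t$, because $\gamma_t>(1+\alpha)/2$. It follows that $\beta_O=1-\alpha+\alpha/t$ on a nondegenerate interval of values of $\gamma$ starting at $\gamma_t$. The boundary thus has one plateau for each $t\ge2$, and the plateaus accumulate at $\gamma=1-\alpha$.
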